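# Exact One-Shot Federated Subspace Clustering with Few Neighbors and Few Devices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fed-SC clusters distributed data after a single upload of one random vector per local cluster. Its exact clustering guarantee asks the server to link each vector to $q\ge 18(12\pi)^{d-1}\log N$ neighbors, where $N$ vectors come from a subspace of dimension $d$. It therefore needs exponentially many devices. We prove that $q\ge C(1+\log N/d)$ suffices, with an absolute constant $C$ and no change to the scheme. A higher dimension thus lowers the requirement, and a constant number of neighbors is enough once $d\ge\log N$. The order of the bound is optimal for $N\le e^{d^2}$, and optimal up to a factor $\log d$ beyond that range. The main step is a connectivity theorem for nearest-neighbor graphs on the sphere that holds for all $N$ and $d$.**

***Index Terms*—Federated clustering, subspace clustering, nearest-neighbor graphs, graph connectivity**

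## I. Introduction

In federated clustering, devices that cannot share their records must agree on one set of cluster labels. For high-dimensional records, a natural model places each cluster on a linear subspace. Xie et al. [1] designed Fed-SC for this model. Each device clusters its own points and uploads a random unit vector from the span of each local cluster. The server clusters these samples and returns their labels.

Two guarantees are given in [1]. If the server runs sparse subspace clustering (SSC) [2], its graph has no edge between different subspaces, but a subspace may still split into several components. If it runs thresholding-based subspace clustering (TSC) [3], which links each sample to its $q$ nearest neighbors, the clustering is exact. This second result, [1, Theorem 2], requires

$$18(12\pi)^{\max_\ell d_\ell-1}\log\big(r'\max_\ell Z_\ell\big)\le q\le\min_\ell Z_\ell/6. \tag{1}$$

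Here subspace $\ell$ has dimension $d_\ell$ and appears on $Z_\ell$ devices, and $r'$ bounds the number of clusters on a device. At dimension five, (1) already calls for more than $10^8$ devices per subspace. The authors point out this limitation.

The lower bound in (1) is there to make the samples of each subspace connected. The usual proof finds a connected fixed-radius graph inside the nearest-neighbor graph. A fixed-radius graph on $N$ random points has isolated vertices until its mean degree is about $\log N$, so even a sharp version of that proof stops at $q$ of order $\log N$. We work with the nearest-neighbor graph directly. Our contributions are the following.

- We replace the left side of (1) by $C\max_\ell(1+\log(r'Z_\ell)/d_\ell)$. The scheme and the other hypotheses stay the same, and the number of devices no longer has to grow with the dimension.
- We show that this order is necessary when the number of samples is at most $e^{d^2}$, even for orthogonal subspaces.
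- We prove an isoperimetric inequality for averages over spherical caps, with constants independent of the dimension. It is the tool that takes $q$ below $\log N$.

Section II reviews earlier work. Sections III and IV describe the problem and the scheme. Section V contains the theorems and their proofs, and Section VI concludes.

## II. Related Work

### A. Exact Subspace Clustering

Soltanolkotabi and Candès [4] gave affinity conditions under which SSC makes no false connections. Exact clustering follows if components with equal spans are merged afterwards [5], and a greedy subspace recovery method also achieves it [6]. Both change the algorithm and need more points per subspace than its dimension. The closest work is that of Heckel and Bölcskei [3], from which [1] inherits condition (1). We use their bound on false connections and replace their connectivity argument.

### B. Connectivity of Neighborhood Graphs

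In fixed dimension, covering arguments give connectivity with $O(\log N)$ neighbors [7], and this order is necessary in the plane [8]. Hu [9] recently obtained dimension-uniform connectivity laws for fixed-radius graphs on the sphere, at mean degree about $\log N$. By containment, this leads to $q=O(\log N)$ with a dimension-free constant, which is the best earlier bound we know.

Two results suggest that fewer neighbors may suffice. Cooper and Frieze [10] proved connectivity for $q=3$ when all edge lengths are independent. Häggström and Meester [11] showed that $q=2$ produces an infinite component in high-dimensional Euclidean space. Neither gives connectivity of a geometric graph.

Several of our tools have precedents. Extreme points and isolated clumps are used for planar graphs in [8]. Differentiating along a rotation is the Maurey–Pisier method [12]. Controlling the fluctuations of an explored cluster is a familiar idea in percolation [13].

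## III. Preliminaries and Problem Formulation

The data are noiseless points on subspaces $\mathcal S_1,\dots,\mathcal S_L$ of $\mathbb R^n$, divided among the devices. Table I lists the notation. We assume $d_\ell\ge2$, since samples from a line coincide up to sign. Logarithms are natural. The letters $c,C$ denote positive absolute constants whose values may change.

**TABLE I. Notation**

| Symbol | Meaning |
|---|---|
| $d_\ell$ | Dimension of $\mathcal S_\ell$ |
| $Z_\ell$ | Number of devices holding points of $\mathcal S_\ell$ |
| $r'$ | Largest number of local clusters on a device |
| $N_\ell$ | Number of uploaded samples from $\mathcal S_\ell$ |
| $M$ | $r'\sum_\ell Z_\ell$, a bound on the total number of samples |
| $q$ | Number of neighbors selected by each sample |

The server's graph has the *self-expressiveness property* (SEP) if no edge joins samples from different subspaces. It achieves *exact clustering* if, in addition, the samples from each subspace form one connected component. We ask how small $q$, and hence $Z_\ell$, can be while exact clustering still holds.

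## IV. Federated Subspace Clustering

We recall Fed-SC (TSC) from [1].

1. **Local clustering and sampling.** Each device runs SSC. For every local cluster, it uploads an independent uniform unit vector from the span of that cluster.
2. **Central clustering.** The server joins each sample $x$, by undirected edges, to the $q$ other samples $y$ with the largest $|\langle x,y\rangle|$. It applies spectral clustering, which returns the components when there are exactly $L$ of them.
3. **Local update.** Each data point receives the label of the sample that represents its local cluster.

## V. Theoretical Guarantees

### A. Definitions

**Definition 1** (Affinity). Let $\sigma_{k\ell}$ be the largest cosine of the principal angles between $\mathcal S_k$ and $\mathcal S_\ell$. Let $\operatorname{aff}_{k\ell}$ be the Euclidean norm of the vector of all these cosines.

**Definition 2** (Local success). The local phase *succeeds* if every local cluster consists of points from one subspace and spans that subspace.

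Lemmas 1 and 2 of [1] derive local success from general position, at least $d_\ell+1$ points per locally present subspace, and the active deterministic condition. This is the only use of those hypotheses, so we assume local success directly. It implies that the samples are independent and uniform on the unit spheres of their subspaces, with $Z_\ell\le N_\ell\le r'Z_\ell$.

**Definition 3** (Neighbor graph). Draw $N$ independent uniform points on $\mathbb S^{d-1}$, and put $\operatorname{dist}(x,y)=\arccos|\langle x,y\rangle|$. The graph $G(N,d,q)$ joins each point to its $q$ nearest neighbors, and is complete if $q\ge N-1$. The *closure* of a point is the smallest set that contains it and the $q$ nearest neighbors of each member.

### B. Main Theorems

**Theorem 1** (Fed-SC (TSC)). *There are absolute constants $C,c>0$ with the following property. Suppose that the local phase succeeds and*

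$$C\max_\ell\Big(1+\frac{\log(r'Z_\ell)}{d_\ell}\Big)\le q\le\frac{\min_\ell Z_\ell}{6}. \tag{2}$$

*Suppose also that either*

$$\frac{\operatorname{aff}_{k\ell}}{\sqrt{d_k\wedge d_\ell}}\le\frac1{15\log M}\quad\text{for all }k\ne\ell, \tag{3}$$

*or*

$$\big(\operatorname{aff}_{k\ell}+\sigma_{k\ell}\sqrt{\log M}\big)\sqrt{\frac{\log M}{d_k}}\le c\sqrt{d_\ell\wedge\log\frac{Z_\ell}q}\quad\text{for all }k\ne\ell. \tag{4}$$

*Then Fed-SC (TSC) achieves exact clustering with probability at least $1-10/\sum_\ell Z_\ell-2\sum_\ell Z_\ell^{-2}$.*

Condition (3) is the global condition of [1, Theorem 2], and the improvement is the passage from (1) to (2). The theorem also covers $Z_\ell\le d_\ell$, where neither guarantee of [1] applies. Condition (4) comes from standard concentration bounds. We include it because it allows a constant normalized affinity.

**Corollary 1.** *There are absolute constants $q_0,C,c$ such that the following holds. Assume local success, $d_\ell=d$ and $Z_\ell=Z'$ for all $\ell$, and*

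$$Z'\ge\max\{q_0^2,Lr'\},\qquad d\ge C\log Z',\qquad \max_{k\ne\ell}\operatorname{aff}_{k\ell}\le c\sqrt d.$$

*Then $q=q_0$ gives exact clustering with probability at least $1-12/Z'$.*

Indeed, here $\log M\le2\log Z'\le4\log(Z'/q_0)$ and $\sigma_{k\ell}\le1$, so (2) and (4) hold.

**Theorem 2** (Necessity). *Suppose that the local phase succeeds and that, for some $\ell$,*

$$q\min\{d_\ell+q,\ d_\ell\log d_\ell\}\le c\log N_\ell,$$

*where $c$ is a small absolute constant. Then, for every arrangement of subspaces, the server's graph fails the exact clustering criterion with probability at least $1-N_\ell^{-2}$.*

When $N_\ell\le e^{d_\ell^2}$, this excludes every $q$ below a constant multiple of $\log N_\ell/d_\ell$. For larger $N_\ell$, it excludes every $q$ below a constant multiple of $\log N_\ell/(d_\ell\log d_\ell)$.

Both theorems rest on the following statement.

**Theorem 3** (Connectivity). *There are absolute constants $C,c>0$ such that, for all $N,d\ge2$ and $q\ge1$:*

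*(a) if $q\ge C(1+\log N/d)$, then $G(N,d,q)$ is connected with probability at least $1-N^{-2}$;*

*(b) if $q\min\{d+q,d\log d\}\le c\log N$, then it is disconnected with probability at least $1-N^{-2}$.*

### C. Proof of Main Theorems

A disconnected graph contains a closure with at most $N/2$ points. The proof has four steps.

1. Lemmas 1 and 2 supply the geometry.
2. Lemma 3 excludes closures with between $\log^5N$ and $N/2$ points.
3. Lemma 4 excludes smaller closures. We then prove Theorem 3.
4. Lemma 5 gives SEP at the server, and Theorems 1 and 2 follow.

Let $\mu$ be the uniform probability measure on $\mathbb S^{d-1}$. Integrals over the sphere are with respect to $\mu$. For $0<\theta\le\pi/2$, put

$$B(x,\theta)=\{y:\operatorname{dist}(x,y)\le\theta\},\qquad v(\theta)=\mu(B(x,\theta)).$$

**Lemma 1.**

*(i) The ratio $v(\theta)/\sin^{d-1}\theta$ is nondecreasing. Also $v'(\theta)/v(\theta)\le(d-1)/\theta$, so $v(\theta)/\theta^{d-1}$ is nonincreasing.*

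*(ii) If $v(\theta)\le1/2$, then $d\cos^2\theta\ge c\min\{d,\log(1/v(\theta))\}$.*

*(iii) If $\operatorname{dist}(x,x')>\theta/4$, then*

$$\mu\big(B(x,\theta)\cap B(x',\theta)\big)\le2e^{-(d-1)\cos^2\theta/128}\,v(\theta).$$

*Proof.* (i) Up to normalization,

$$v(\theta)=\int_0^\theta\sin^{d-2}s\,ds=\sin^{d-1}\theta\int_0^1\frac{s^{d-2}\,ds}{\sqrt{1-s^2\sin^2\theta}}.$$

The second form gives the first claim. For the second claim, use $\sin s\ge(s/\theta)\sin\theta$ in the first form.

(ii) We may assume $t=\cos\theta\le1/2$. At $s\in[0,3/4]$, the density of $|\langle x,y\rangle|$ lies between $c\sqrt d\,e^{-ds^2}$ and $C\sqrt d$. The upper bound and $v(\theta)\le1/2$ give $dt^2\ge c$. Integrating the lower bound over $[t,t+1/(4\sqrt d)]$ gives $v(\theta)\ge ce^{-2dt^2}$. Hence $\log(1/v(\theta))\le Cdt^2$.

(iii) A point $y$ of the intersection satisfies $|\langle y,x\pm x'\rangle|\ge2\cos\theta$ for one choice of sign, and $\|x\pm x'\|\le2\cos(\theta/8)$. So two balls of radius $\theta'$ cover the intersection, where $\cos\theta'=\cos\theta/\cos(\theta/8)$. Now

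$$\sin^2\theta'=\sin^2\theta-\cos^2\theta\tan^2(\theta/8)\le\sin^2\theta\,(1-\cos^2\theta/64),$$

and (i) applies. □

Fix $\varepsilon=1/100$. The next lemma concerns a region from which a short random step rarely escapes. It finds many locations outside the region that see a fixed share of it.

**Lemma 2.** *Let $d\ge3$ and $p=v(\rho)$. Let $U=-U$ have measure $u\in[p,2/3]$, and put*

$$g(y)=\mu(U\cap B(y,\rho))/p,\qquad E=\{g\ge\varepsilon\}\setminus U.$$

*If $\int_{U^c}g\le\varepsilon u$, then $\mu(E)\ge c_*u\,(p/u)^{2/(d-1)}$ for an absolute constant $c_*>0$.*

*Proof.* We rotate two nearby points together and ask which one leaves $U$ first.

Choose a uniformly random orthonormal basis, and pair its vectors into $\lfloor d/2\rfloor$ planes. Let $O_t$ rotate every plane by the angle $t$, fixing the remaining axis if $d$ is odd. Let $x$ be uniform and independent of the basis.

*Step 1: $g$ changes slowly.* We claim that

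$$\mathbb E\big(g(O_hx)-g(x)\big)^2\le(h/\rho)^2u. \tag{5}$$

For a smooth even function $f$, let $Pf(z)$ be its average over $B(z,\rho)$. Differentiating the moving cap gives

$$\nabla Pf(z)=\frac{v'(\rho)}{v(\rho)}\,\mathbb E_\xi\big[f(z\cos\rho+\xi\sin\rho)\,\xi\big],$$

where $\xi$ is a uniform unit vector in $z^\perp$. The coordinates of $\sqrt{d-1}\,\xi$ are orthonormal functions. Bessel's inequality, Lemma 1(i) and integration over $z$ therefore give

$$\|\nabla Pf\|_2^2\le(d-1)\|f\|_2^2/\rho^2.$$

The point $O_tx$ is uniform and independent of the basis. Given this point, its velocity is isotropic in the tangent space and has length at most one. Thus $\mathbb E(\frac{d}{dt}Pf(O_tx))^2\le\|f\|_2^2/\rho^2$. Integrating in $t$, applying Cauchy–Schwarz and approximating $\mathbf 1_U$ in $L^2$ proves (5).

*Step 2: the rotation leaves $U$.* Define $T\in[\rho,\pi/2]$ by $v(T)=3u/2$. Lemma 1(i) gives

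$$T/\rho\le C(u/p)^{1/(d-1)}. \tag{6}$$

Let $\psi(\theta)=\Pr(z\in U,\ z'\notin U)$ for a uniform pair of unit vectors at angle $\theta$. At least a third of every ball of radius $T$ lies outside $U$. Hence $\psi(\theta_0)\ge u/3$ for some $\theta_0\le T$.

For $\theta\in[T/2,T]$, there is a spherical triangle with sides $\theta_0,\theta,\theta$. Rotating it at random shows that $\psi(\theta_0)\le2\psi(\theta)$, so $\psi(\theta)\ge u/6$.

The law of $(x,O_Tx)$ is rotation invariant. Its angle $\theta$ satisfies $\sin(\theta/2)=\beta\sin(T/2)$, where $\beta$ is the length of the projection of $x$ onto the sum of the planes. Since $\mathbb E(1-\beta^2)\le1/3$, we have $\beta^2\ge1/3$ with probability at least $1/2$. In that case $\beta\ge1/(2\cos(T/4))$, so $\theta\in[T/2,T]$. Therefore

$$\Pr(x\in U,\ O_Tx\notin U)\ge u/12.$$

*Step 3: comparing exit times.* Given $x$, draw $y$ uniformly from $B(x,\rho)$, independently of the basis. The pair $(x,y)$ is exchangeable. For an integer $J$, put $x_j=O_{jT/J}x$ and $y_j=O_{jT/J}y$. Let $\tau_x$ and $\tau_y$ be the first indices $j\ge0$ at which these sequences are outside $U$.

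Since $\Pr(x\in U,y\notin U)=\int_{U^c}g\le\varepsilon u$, Step 2 and exchangeability give

$$\frac u{12}-\varepsilon u\le\Pr(1\le\tau_x\wedge\tau_y\le J)\le2\Pr(1\le\tau_x\le J,\ \tau_y\ge\tau_x).$$

Condition on $x$ and the basis. If $\tau_x=j$, then $\tau_y\ge j$ requires $y_{j-1}\in U$, which has probability $g(x_{j-1})$. By stationarity, the right side is at most

$$4\varepsilon u+2J\Pr\big(g(x_0)>2\varepsilon,\ x_1\notin U\big).$$

In the last event, either $x_1\in E$ or $g(x_0)-g(x_1)>\varepsilon$. By (5) and Chebyshev's inequality,

$$\frac u{60}\le J\mu(E)+\frac{10^4(T/\rho)^2}{J}\,u.$$

Take $J=\lceil1.2\cdot10^6(T/\rho)^2\rceil$. Then $\mu(E)\ge u/(120J)$, and (6) finishes the proof. □

**Setting for Lemmas 3 and 4.** Put

$$D=\min\{d,\log N\},\qquad q=\lceil C_1\log N/D\rceil,$$

where $C_1$ is a large absolute constant. Assume $D\ge D_0$, where the constant $D_0$ is large in terms of $C_1$. In particular, $C_1\le q\le\log N$. Define radii $\rho<R$ by

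$$Nv(\rho)=\lambda:=q/40,\qquad Nv(R)=60\log N.$$

Write $p=v(\rho)$ and $B(x)=B(x,\rho)$. Call a sample $x$ *crowded* if $B(x)$ contains at least $q$ other samples.

Let $\mathcal E$ be the event that every sample has between $\log N$ and $120\log N$ other samples within distance $R$. Chernoff's bound gives $\Pr(\mathcal E^c)=O(N^{-4})$. On $\mathcal E$, every edge has length at most $R$.

**Lemma 3.** *With probability $1-O(N^{-4})$, every closure with at most $N/2$ points has at most $\log^5N$ points.*

*Proof.* *Step 1: exploration.* Fix a root sample. Process the known samples in order of discovery, starting with the root. Around each one, grow a ball until it contains $q$ other samples, counting those already known.

Let $U_t$ be the swept region, with time chosen so that $\mu(U_t)=t$, and let $A_t$ be the set of known samples. Put

$$V_t=\bigcup_{x\in A_t}B(x),\qquad g_t(y)=\mu(U_t\cap B(y))/p.$$

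Symbols without a subscript denote final values, and $u=\mu(U)$. When the exploration runs to completion, $A$ is the closure of the root.

Given the past, the unknown samples are independent and uniform outside $U_t$. Discoveries therefore occur at rate $(N-|A_t|)/(1-t)$ per unit of swept measure. If the sweep is continued after completion, the number of discoveries by time $2/3$ is $\mathrm{Bin}(N-1,2/3)$. So, except with probability $e^{-cN}$, a closure with at most $N/2$ points has $u<2/3$.

We may thus stop the process as soon as $|A_t|>N/2$ or $t=2/3$. Until then, the rate lies in $[N/2,3N]$.

For a predictable function $H_t(x)\in[0,1]$, let $\mathsf S(H)$ be its sum over the discoveries, excluding the root. Let $\mathsf I(H)=\int_UH_{t(x)}(x)\,dx$, where $t(x)$ is the time at which $x$ is swept. The exponential supermartingales of a point process [14] give

$$\mathbb E\exp\Big(\pm\mathsf S(H)-\int_U(e^{\pm H}-1)\cdot\mathrm{rate}\Big)\le1.$$

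Set $a=5\log N$. Since $e^H-1\le2H$ and $1-e^{-H}\ge H/2$, with probability at least $1-2N^{-5}$,

$$\tfrac N4\,\mathsf I(H)-a\le\mathsf S(H)\le6N\,\mathsf I(H)+a. \tag{7}$$

We use (7) for six functions. Assume that all six bounds hold, that $\mathcal E$ holds, and that the exploration completes before it is stopped. The choice $H=1$ gives

$$|A|\le1+6Nu+a. \tag{8}$$

*Step 2: locations outside $V$ see little of $U$.* Let $\gamma_y$ be the value of $g_t(y)$ when $y$ enters $V_t$, with $\gamma_y=g(y)$ if it never does. For $w:[0,1]\to[0,1]$, take

$$H_t(x)=\frac1p\int_{B(x)\setminus V_{t-}}w(g_t(y))\,dy.$$

Fubini's theorem and the lower bound in (7) yield

$$\frac\lambda4\int\!\!\int_0^{\gamma_y}w(s)\,ds\,dy\le\int_Vw(\gamma_y)\,dy+ap.$$

With $w=1$, this gives

$$\int_{V^c}g\le\frac4\lambda\big(\mu(V)+ap\big). \tag{9}$$

Next let $\eta=e^{-\lambda\varepsilon/4}\le1/2$ and $w(s)=\eta e^{\lambda s/4}\mathbf 1_{s\le\varepsilon}$. Then

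$$\frac\lambda4\int_0^\gamma w=\eta e^{\lambda(\gamma\wedge\varepsilon)/4}-\eta.$$

This quantity is nonnegative, is at least $w(\gamma)-\eta$, and equals $1-\eta$ when $\gamma\ge\varepsilon$. Hence

$$\mu(\{g\ge\varepsilon\}\setminus V)\le2\eta\,\mu(V)+2ap. \tag{10}$$

*Step 3: few samples of $A$ are crowded.* Consider a growing set of target locations, weighted by a measure $\nu$. A target $y$ receives the score $f=\eta$ when it is added. Each later discovery in $B(y)$ doubles its score, up to a cap of one. Between discoveries, the score decays according to $df=-6\lambda f\,dg_t(y)$. A score that reaches one is frozen.

A target with at least $q/3$ later discoveries in its ball must be frozen, because $\eta\,2^{q/3}e^{-6\lambda}\ge1$.

Let $H_t(x)$ be the $\nu$-integral of the unfrozen scores in $B(x)$ just before time $t$. The total upward change of the scores is at most $\mathsf S(H)$. By Fubini's theorem, their total decay is $6N\,\mathsf I(H)$. If $H\le1$ at every discovery, applying (7) to $H\wedge1$ gives

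$$\nu(\text{frozen targets})\le\eta\,\nu(\text{all targets})+a. \tag{11}$$

We use two sets of targets.

- Take $A_t$, with counting measure divided by $120\log N$. On $\mathcal E$, we have $H\le1$ at every discovery. So at most $\eta|A|+120a\log N$ samples are frozen.
- Take $V_t$, with $\nu=\mu/p$, so that $H\le1$ always. The frozen region has measure at most $p(\eta|A|+a)$. Apply (7) to the indicator of the region frozen before time $t$. At most $6\lambda(\eta|A|+a)+a$ discoveries occur at an already frozen location.

If $x\in A$ is crowded, its $q$ nearest neighbors lie in $A\cap B(x)$. If at least half of them are found after $x$, then $x$ is counted in the first item. Otherwise its location enters $V_t$ and sees at least $q/2-1\ge q/3$ further discoveries before $x$ is found, so $x$ is counted in the second. Thus $A$ has at most $7\lambda\eta|A|+O(\log^2N)$ crowded samples.

An uncrowded $x\in A$ has $B(x)\subseteq U$. For large $C_1$, we have $42\lambda^2\eta\le\sqrt\eta$, so (8) gives

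$$\mu(V\setminus U)\le\sqrt\eta\,u+O(p\log^2N). \tag{12}$$

*Step 4: conclusion.* Suppose that $u\ge p\log^3N$. By (12), $\mu(V)\le2u$. By (9) and (12), $\int_{U^c}g\le\varepsilon u$ when $C_1$ and $D_0$ are large. Lemma 2, (10) and (12) now imply

$$c_*(p/u)^{2/(d-1)}\le5\sqrt\eta+O\big((p/u)\log^2N\big). \tag{13}$$

Since $p/u\ge1/N$, the left side is at least $c_*e^{-4\log N/d}$. We have $\sqrt\eta=e^{-q/32000}$ and $q\ge C_1\max\{1,\log N/d\}$. So, for large $C_1$, the first term on the right is less than half the left side.

For $d\ge9$, the ratio of the second term to the left side is

$$O\big((p/u)^{3/4}\log^2N\big)=O(\log^{-1/4}N).$$

This contradicts (13). Hence $u<p\log^3N$, and (8) gives $|A|\le\log^5N$. A union bound over the roots completes the proof. □

**Lemma 4.** *With probability $1-O(N^{-4})$, no closure has at most $\log^5N$ points.*

*Proof.* Lemma 1 gives an absolute constant $c_0>0$ such that

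$$v(R/4)\le e^{-c_0D}v(R),\qquad \mu\big(B(x,R)\cap B(x',R)\big)\le e^{-c_0D}v(R) \tag{14}$$

whenever $\operatorname{dist}(x,x')>R/4$. Let $K$ be large in terms of $c_0$. Suppose that $\mathcal E$ holds and that $A$ is a closure of size $s\le\log^5N$. Necessarily $s>q$.

*Case 1: $D\ge K\log\log N$.* The probability that some sample has $q-1$ others within distance $R/4$ is at most

$$N(60e^{-c_0D}\log N)^{q-1}\le N^{-4}.$$

Outside this event, each $x\in A$ has two neighbors in $A$ that are more than $R/4$ apart. Designate one such pair for each $x$.

The graph induced on $A$ is connected and has minimum degree at least three. Every such graph on $s$ vertices has a spanning tree with at least $s/4$ leaves [15]. List the internal vertices first, in a connected order, and then list the leaves in random order. Each leaf follows both of its designated neighbors with probability at least $1/3$. So some ordering has these two properties:

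- every point after the first is within distance $R$ of an earlier point;
- at least $s/12$ points are within distance $R$ of two earlier points that are more than $R/4$ apart.

Choose the positions of the latter points and the earlier points involved, and then expose the samples in order. By (14), the expected number of such ordered $s$-tuples is at most

$$N\,2^s(60s^2\log N)^se^{-c_0Ds/12}\le Ne^{-c_0Ds/24}.$$

Since $Dq\ge C_1\log N$, the sum over $s>q$ is $O(N^{-4})$.

*Case 2: $D<K\log\log N$.* Now $D=d\le q/6$. The set $A$ lies within distance $R^*=R\log^5N$ of its root $x_1$. Lemma 1(i) gives $R\le2N^{-1/(2d)}$, so $R^*\to0$ uniformly as $N\to\infty$. Choose the signs of the points of $A$ so that they are close to $x_1$.

Call a tuple of at most $d$ samples *local* if all its members are within $R^*$ of the first. Lemma 1(i) gives $Nv(R^*)\le60(\log N)^{5d}$, so the expected number of local tuples is at most $N^2$.

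We show that $A$ produces a local tuple for which one of at most $2^{d+2}$ events occurs. Each event concerns a region determined by the tuple and a subset of its members. Each has conditional probability at most $e^{-cdq}$, given the tuple. Since $dq\ge C_1\log N$, a union bound then proves the lemma.

Put $c_1=\min\{c_0/2,1/10\}$, and call a region *thin* if its measure is at most $e^{-c_1d}v(R)$. Using $\log N/q\le d$, the probability that a given thin region contains at least $q/3$ samples outside the tuple is at most

$$(180e\,d\,e^{-c_1d})^{q/3}\le e^{-c_1dq/6}. \tag{15}$$

Let $m=\lfloor d/2\rfloor$. For $j=1,\dots,m$, let $Q_j$ project onto $\operatorname{span}(x_1,\dots,x_j)^\perp$, and put

$$\kappa_j=\max_{y\in A}\frac{\|Q_jy\|}{\langle y,x_1\rangle}.$$

Stop if $\kappa_j\le R/3$. Otherwise let $x_{j+1}$ be a maximizer.

Suppose the construction stops at $j$. Then the $q$ nearest neighbors of $x_1$ lie in

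$$\{y\in B(x_1,R):\|Q_jy\|\le R/3\}.$$

Project the cap around $x_1$ onto $x_1^\perp$. Its image is a ball of radius $\sin R$, on which the projected density varies by a factor of at most two. The displayed region maps into the product of a $(j-1)$-ball of radius $\sin R$ and a $(d-j)$-ball of radius $0.35\sin R$. A product of two unit balls lies in a ball of radius $\sqrt2$, and $d-j\ge d/2$. The region therefore has measure at most $2(0.7)^{d/2}v(R)$. It is thin, and (15) applies.

Suppose instead that the construction does not stop. Then $x_1,\dots,x_{m+1}$ are pairwise more than $R/4$ apart. By (14), the union $\Omega$ of the pairwise intersections of their $R$-balls is thin. In particular, $\mu(\Omega)\le p/4$, since $v(R)/p\le2400d$. By (15), we may assume that $\Omega$ contains fewer than $q/3$ samples outside the tuple. There are two possibilities.

- *Some $i\ge m/2$ of $x_2,\dots,x_{m+1}$ are crowded.* The union of their $\rho$-balls has measure at most $ip$. It contains at least $i(q-q/3-d)\ge iq/2$ samples outside the tuple. This has conditional probability at most $(e/20)^{iq/2}\le e^{-cdq}$.

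- *At least $m/2$ of them are uncrowded.* Put $w_j=Q_jx_{j+1}/\|Q_jx_{j+1}\|$. Every $y\in A$ satisfies $\langle y,w_j-\kappa_jx_1\rangle\le0$, with equality at $x_{j+1}$. If $x_{j+1}$ is uncrowded, all samples in $B(x_{j+1})$ belong to $A$. A half of that ball, determined by the tuple, is therefore empty. These halves are disjoint outside $\Omega$, so their union has measure at least $mp/8$. It is empty with conditional probability at most $e^{-(N-d)mp/8}\le e^{-cdq}$.

This accounts for all the events. □

*Proof of Theorem 3(a).* Connectivity is monotone in $q$. If $\min\{d,\log N\}\ge D_0$, the claim follows from Lemmas 3 and 4. If $N$ is bounded by a constant, enlarging $C$ makes the graph complete.

For $d<D_0$ and large $N$, we use the standard covering argument. Define $s$ by $v(s)=10\log N/N$. By Lemma 1(i), a maximal $s$-separated set has at most $2^dN$ points. With probability $1-O(N^{-9})$, each of them has a sample within distance $s$. The $2s$-balls around the samples then cover the sphere, so joining samples within distance $5s$ gives a connected graph.

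Since $v(5s)\le5^dv(s)$, with probability $1-O(N^{-4})$ all degrees in that graph are $O(5^{D_0}\log N)$. For large $C$, it is a subgraph of $G(N,d,q)$. □

*Proof of Theorem 3(b).* For small $c$, the hypothesis makes $N$ large and makes $d$ and $q$ small multiples of $\log N$. Keep $R$ and $\mathcal E$ as above. Lemma 1(i) gives $R\le1/10$. Now define $\rho\le R$ by $Nv(\rho)=200q$, and let $h\le\rho/40$.

First take a Poisson process of intensity $N\mu$. Call a center $o$ *good* if the following hold.

1. The ball $B(o,h)$ contains exactly $q+1$ points $z_0,\dots,z_q$.
2. The region $W=\bigcup_iB(z_i,\rho)$ contains no other point.
3. Every other point $y$ with $s_y:=\min_i\operatorname{dist}(y,z_i)\le R$ has at least $q$ further points in $B(y,s_y)\setminus W$.

On $\mathcal E$, a good center makes $\{z_0,\dots,z_q\}$ a component.

Condition on the first two properties and on the $z_i$. Fix a location $y$ with $s=s_y\in(\rho,R]$, signed to be close to $o$. Consider the points

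$$y'=y\cos\theta+\xi\sin\theta,\qquad s/2\le\theta\le s,$$

where $\xi\perp y$ is a unit vector with $\langle\xi,o\rangle\le0$. Since $v$ is convex, these points and their antipodes fill at least a quarter of $B(y,s)$. Because $h\le s/40$,

$$0<\langle y',o\rangle\le\cos(s/2)\cos(s-h)<\cos(s+h).$$

They therefore lie outside $W\subseteq B(o,s+h)$. By Mecke's formula for Poisson processes, the expected number of points violating the third property is at most

$$(q+1)\int_{200q}^\infty\Pr(\mathrm{Poi}(t/4)<q)\,dt\le(q+1)\int_{200q}^\infty e^{-t/32}\,dt<\frac12.$$

Lemma 1(i) gives $Nv(h)\ge200q(h/\rho)^{d-1}$ and

$$N\mu(W)\le200q\min\{q+1,(1+h/\rho)^{d-1}\}=:b.$$

Thus $o$ is good with probability at least

$$\frac12\,e^{-b}\,\frac{(Nv(h))^{q+1}}{(q+1)!}\ge\frac12\,e^{-b}(h/\rho)^{(d-1)(q+1)}.$$

For $h=\rho/40$ this is at least $e^{-Cq(d+q)}$, and for $h=\rho/(40d)$ it is at least $e^{-Cqd\log d}$. By hypothesis, one of the two is at least $N^{-1/4}$.

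Goodness depends only on the process in $B(o,3R)$. A maximal $7R$-separated set has at least $1/v(7R)\ge\sqrt N$ centers, and their events are independent. None is good with probability at most $e^{-N^{1/4}}$. Conditioning on exactly $N$ points multiplies this bound by at most $3\sqrt N$. Adding $\Pr(\mathcal E^c)=O(N^{-4})$ proves the claim. □

**Lemma 5.** *Under the hypotheses of Theorem 1, the server's graph has SEP with probability at least $1-10/\sum_\ell Z_\ell-\sum_\ell Z_\ell^{-2}$.*

*Proof.* Under (3), we use the noiseless case of [3, Theorem 3], as stated in Appendix B there. Suppose that the samples are independent and uniform, that $q\le\min_\ell N_\ell/6$, and that

$$\max_{k\ne\ell}\frac{\operatorname{aff}_{k\ell}}{\sqrt{d_k\wedge d_\ell}}\le\frac1{15\log\sum_\ell N_\ell}.$$

That result bounds the probability that SEP fails by $10/\sum_\ell N_\ell+\sum_\ell N_\ell e^{-c(N_\ell-1)}$. Its hypotheses hold here. Since $N_\ell\ge6q$ exceeds a large constant, each term of the last sum is at most $N_\ell^{-2}\le Z_\ell^{-2}$.

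Under (4), choose $t_\ell$ so that two samples from $\mathcal S_\ell$ have absolute inner product at least $t_\ell$ with probability $\sqrt{q/N_\ell}$. Lemma 1(ii) gives

$$t_\ell\ge c\sqrt{\big(d_\ell\wedge\log(Z_\ell/q)\big)/d_\ell}.$$

For a given sample, the number of such partners is binomial with mean at least $\frac56\sqrt{qN_\ell}\ge2q$. So all samples from $\mathcal S_\ell$ have at least $q$ such partners, except with probability $N_\ell e^{-\sqrt{qN_\ell}/10}\le Z_\ell^{-2}$.

Now take samples $x\in\mathcal S_\ell$ and $y\in\mathcal S_k$, and let $P_k$ project onto $\mathcal S_k$. The function $x\mapsto\|P_kx\|$ is $\sigma_{k\ell}$-Lipschitz and has mean at most $\operatorname{aff}_{k\ell}/\sqrt{d_\ell}$. Apply concentration on the sphere first to $x$ and then to $y$. With probability at least $1-2M^{-3}$,

$$|\langle x,y\rangle|\le C\,\frac{\operatorname{aff}_{k\ell}+\sigma_{k\ell}\sqrt{\log M}}{\sqrt{d_\ell}}\sqrt{\frac{\log M}{d_k}}.$$

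By (4), this is less than $t_\ell$. A union bound over the ordered pairs costs at most $2/M$. □

*Proof of Theorems 1 and 2.* Let $G_\ell$ be the $q$-nearest-neighbor graph built from the samples of $\mathcal S_\ell$ alone. It has the law of $G(N_\ell,d_\ell,q)$. When SEP holds, the server's graph is the disjoint union of the $G_\ell$. Exact clustering is therefore equivalent to SEP together with connectivity of every $G_\ell$.

Since $Z_\ell\le N_\ell\le r'Z_\ell$, Lemma 5, Theorem 3(a) and a union bound give Theorem 1. By local success, the local update then labels every data point correctly. Theorem 3(b) gives Theorem 2. □

## VI. Conclusion

Fed-SC (TSC) clusters exactly with $O(1+\log N/d)$ neighbors per sample, so it does not need exponentially many devices. This order is optimal for $N\le e^{d^2}$. For larger $N$, a gap of at most a factor $\log d$ remains. Our absolute constants are large and have not been optimized. It would be of interest to find the leading constant of the threshold and to extend the analysis to noisy samples.
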